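# The Shape of the Weight Spectrum Learned from Random Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network trained on random labels still learns from its inputs: its first-layer weights acquire the principal directions of the data. The variances along these directions are much less understood. Maennel et al. (2020) observed that they first rise and then fall with the data variance $s$, and left this shape unproved. In this work, we study it for $p$ first-layer units trained with weight decay in high dimension, followed by an arbitrary network with an arbitrary loss. We prove that the variance profile of every approximate global minimizer is asymptotically described by $\operatorname{tr}(\beta I+sM(s))^{-1}$, where $M$ is a matrix-valued operator monotone function. The same formula holds at the equilibrium of Langevin training. It follows that the profile is unimodal when there is one unit per receptive field, and that in general it has at most $p$ peaks above any level. This bound is attained, so the single peak is not universal. At equilibrium, a second peak requires the layer to specialize to different parts of the spectrum. The proofs use only rotational symmetry, and need neither convexity nor replica symmetry.

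## 1 Introduction

Neural networks can fit labels that carry no information (Zhang et al., 2017), and in doing so they adapt to their inputs. Maennel et al. (2020) proved that, for Gaussian inputs, the covariance of the first-layer weights shares the eigenvectors of the data covariance. This covariance is thus described by one curve, the *transfer function* $f$, which maps the standard deviation $\sigma$ of a principal component to that of the weights along it. In their experiments $f$ first increases and then decreases, although one branch is sometimes absent. They gave an informal interpretation. To our knowledge, the shape has not been established outside exactly solvable models.

In this work, we address this question for networks trained to convergence with weight decay. More precisely,

- we identify the analytic form of the transfer function, for any architecture above the first layer;
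- we determine exactly how many separated peaks it can have, in terms of the first-layer width.

**Models —** We consider predictors $x\mapsto h_\theta(W^\top x)$ with first layer $W\in\mathbb R^{d\times p}$. The map $h_\theta$ contains the biases, the activations and all later layers, and is unrestricted.

**Beyond solvable losses —** For ridge regression one finds $f(\sigma)\propto\sigma/(\sigma^2+\kappa)$, which has the observed shape. Extending this computation is difficult because random labels produce glassy landscapes. Replica symmetry is predicted to break even for a single non-convex unit (Franz et al., 2017). We therefore constrain the minimizers without computing them.

**Summary of main results —**

- At every width, $\sigma f(\sigma)$ is non-decreasing. For smooth networks that do not interpolate, finite-size bounds account for both branches (Proposition 3.1).
- At fixed width and large dimension, the profiles of all approximate minimizers are described by one explicit class of functions (Theorem 4.3). At equilibrium we obtain the full covariance between units, and we also treat growing layers of decorrelated units (Theorem 4.4).
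- The profile has at most $p$ separated peaks, so it is unimodal for $p=1$ (Theorem 4.5 and Corollary 4.6). Imbalanced random labels can produce exactly $p$ (Proposition 5.1).

### Further related works

**Learned weight covariances —** Guth et al. (2024) model trained networks through their weight covariances. Ba et al. (2022) and Moniri and Hassani (2026) describe the weight spectrum after one or two gradient steps on isotropic inputs.

**Exact asymptotics —** For convex losses, the profile can be read from known formulas (Dobriban and Wager, 2018; Loureiro et al., 2021). Non-convex results have been obtained under conditions that ensure replica symmetry or a trivial landscape (Vilucchio et al., 2025; Asgari et al., 2025; Montanari and Saeed, 2026). We impose no such condition.

**Symmetry identities —** Our starting point is a Schwinger–Dyson identity for the orthogonal group (Collins et al., 2009). We write it with two replicas, as in the stochastic stability of Aizenman and Contucci (1998). We also borrow the concentration of generic perturbations (Panchenko, 2013) and the use of a quadratic penalty to select a macroscopic state (Costeniuc et al., 2005). The link to the theorems of Loewner and Pontryagin is, as far as we know, new.

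## 2 Notations and Setting

The data are $(x_\mu,y_\mu)_{\mu\in[n]}$, with $x_\mu=\Sigma^{1/2}z_\mu$ and $\Sigma=\operatorname{diag}(s_1,\dots,s_d)\succ0$. Write $\ell_\theta(u,y)$ for the loss of the prediction $h_\theta(u)$. The training objective is

$$
\mathcal L(W,\theta)=\frac1n\sum_{\mu}\ell_\theta(W^\top x_\mu,y_\mu)+\Omega(\theta)+\frac\lambda2\|W\|_F^2, \tag{1}
$$

where $\lambda>0$ and $\ell,\Omega$ are finite, non-negative Borel functions. The infima and events below are then universally measurable.

Let $V=\Sigma^{1/2}W$ and $a_i=1/s_i$, and let $w_i,v_i\in\mathbb R^p$ be the rows of $W,V$. Minimizing the first two terms of (1) over $\theta$ gives a function $F(V)$, and

$$
\mathcal L(W):=\inf_\theta\mathcal L(W,\theta)=F(V)+\frac\lambda2\sum_ia_i\|v_i\|^2 .
$$

**Assumption 2.1 (Isotropy).** For every orthogonal $O$, the samples $(Oz_\mu,y_\mu)_\mu$ and $(z_\mu,y_\mu)_\mu$ have the same law.

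This holds for i.i.d. standard Gaussian $z_\mu$ with labels independent of the inputs. It also holds for informative labels produced by a random teacher that is isotropic in $z$. Convolutional layers are covered by letting $z_\mu$ be a matrix whose columns are i.i.d. Gaussian patches.

**Assumption 2.2 (High-dimensional regime).** As $d\to\infty$, the measure $\frac1d\sum_i\delta_{s_i}$ converges weakly to $\rho$. The quantities $n,\lambda,\ell,\Omega$ may depend on $d$ in any way.

We consider two notions of trained weights.

**Definition 2.3 (Trained weights).** A matrix $W$ is a *$(\delta,R)$-minimizer* if $\|W\|_F\le R$ and $\mathcal L(W)\le\inf\mathcal L+\delta\lambda R^2$. It is *at equilibrium* with parameter $\beta>0$ if $(W,\theta)$ has density proportional to $\exp(-\beta d\,\mathcal L(W,\theta)/\lambda)$, assumed integrable.

The equilibrium is the stationary law of Langevin dynamics. It is also the Gibbs posterior for first-layer weights of prior variance $1/(\beta d)$.

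The transfer function is given by $\tau_i:=d\,\mathbb E\|w_i\|^2=pd\,f(\sqrt{s_i})^2$. To measure it on a single network, we average over nearby eigenvalues. A *window* on a compact interval $I$ is a $C^1$ function $\varphi\ge0$ supported in $I$ with $\int\varphi\,d\rho=1$. We set

$$
\hat\tau_W(\varphi)=\sum_i\varphi(s_i)\|w_i\|^2,\qquad \mathcal T_d=\sum_i\delta_{s_i}\,w_iw_i^\top .
$$

## 3 The Transfer Function at Finite Size

Our first result holds for all $n,d,p$.

**Proposition 3.1.** *Under Assumption 2.1, let $(W,\theta)$ be a measurable minimizer of (1) with $\mathbb E\|W\|_F^2<\infty$.*

*(a) If $s_i>s_j$, then $s_i\tau_i\ge s_j\tau_j$.*

*(b) Let the $z_\mu$ be i.i.d. standard Gaussian and independent of the labels, and let $\nabla_u\ell_\theta$ be $L$-Lipschitz in $u$. Put $\bar g=\frac1n\sum_\mu\|\nabla_u\ell_\theta(W^\top x_\mu,y_\mu)\|^2$. Suppose that $\bar g\le g_+$ at the minimizer. Suppose also that, for each $i$, $\mathbb E\bar g\ge g_-$ at a minimizer for the data with coordinate $i$ deleted. Then, for universal constants $c_0,C_0>0$,*

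$$
\tau_i\ge\frac{c_0d}{n}\,\frac{g_-s_i}{(\lambda+Ls_i)^2},\qquad \frac1d\sum_i\frac{\tau_i}{s_i}\le C_0\Big(1+\frac dn\Big)\frac{g_+}{\lambda^2}.
$$

**The two branches —** Suppose that $n/d$, $L$ and $g_\pm$ are of constant order, and that $\frac1d\sum_is_i\tau_i=\mathbb E\|V\|_F^2$ is bounded. Place a third of the eigenvalues at each of $\lambda^2$, $\lambda$ and $1$. The averages of $\tau_i$ over these groups are then $O(1)$, $\Omega(1/\lambda)$ and $O(1)$. For small $\lambda$ the curve must rise and fall. The harder question is whether it can do so more than once.

**A rotation identity —** Call a random finite measure $\mathsf m\ne0$ on $\mathbb R^{d\times p}$ *isotropic* if its law is invariant under $V\mapsto OV$ and its support lies in a deterministic bounded set. Given a deterministic $C^1$ function $U$, let $\langle\cdot\rangle$ average over two independent samples $V,V'$ from the probability measure proportional to $e^{-U}\mathsf m$. For $i\neq j$, let $D_{ij}$ differentiate along the rotation $\dot v_i=v_j$, $\dot v_j=-v_i$.

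**Lemma 3.2.** *For every deterministic $C^1$ function $\psi$,*

$$
\mathbb E\langle D_{ij}\psi(V)\rangle=\mathbb E\big\langle\psi(V)\,\big(D_{ij}U(V)-D_{ij}U(V')\big)\big\rangle .
$$

## 4 Main Results

We first describe the class of profiles. Fix $s_*\in(0,\infty)$.

**Definition 4.1 (Loewner function).** A $C^1$ function $M$ from an open interval to the real symmetric matrices is a *Loewner function* if, for any distinct points $x_1,\dots,x_m$, the block matrix

$$
\Big[\frac{M(x_k)-M(x_l)}{x_k-x_l}\Big]_{k,l},
$$

with $M'(x_k)$ on the diagonal, is positive semidefinite. Scalar Loewner functions are exactly the operator monotone functions.

**Definition 4.2 (Admissible profile).** The class $\mathcal C_p$ consists of the functions

$$
\tau(s)=\operatorname{tr}K(s)^{-1},\qquad K(s)=\beta I_r+sM(s)\succ0,\qquad s\in(0,s_*), \tag{2}
$$

where $\beta>0$, $r\le p$, and $M$ is an $r\times r$ Loewner function on $(0,s_*)$. The case $r=0$ means $\tau=0$.

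**Theorem 4.3 (Minimizers).** *Let Assumptions 2.1 and 2.2 hold with $p$ fixed. Suppose that $s_0\le s_i\le1$ for a constant $s_0>0$, and that $\rho((s_*,1])>0$. Fix $\varepsilon>0$ and windows $\varphi_1,\dots,\varphi_k$ on intervals $I_1,\dots,I_k\subset(0,s_*)$. Let $R=R_d>0$ be arbitrary and $\delta=\delta_d\to0$.*

*With probability tending to one, for every $(\delta,R)$-minimizer $W$ there are $\tau\in\mathcal C_p$ and points $x_l$ within distance $\varepsilon$ of $I_l$ such that*

$$
\big|R^{-2}\hat\tau_W(\varphi_l)-\tau(x_l)\big|\le\varepsilon\qquad\text{for all }l\in[k].
$$

In words, an admissible curve passes close to the histogram of the weights at any fixed resolution. At equilibrium we can identify the limit itself.

**Theorem 4.4 (Equilibrium).** *Let Assumptions 2.1 and 2.2 hold, and let $\rho$ have on $(0,s_*)$ a density that is locally bounded away from zero. Let $W$ be at equilibrium with $\beta$ fixed. Suppose that, for a constant $R$, $\|\Sigma^{1/2}W\|_{\rm op}\le R$ with probability tending to one. Limits below are subsequential limits in law, for the vague topology on $(0,s_*)$.*

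*(i) If $p$ is fixed, every limit of $\mathcal T_d$ is almost surely of the form $T(s)\rho(ds)$. The range of $T(s)$ does not depend on $s$, and on this range*

$$
T(s)=(\beta I+sM(s))^{-1}
$$

*for a possibly random Loewner function $M$.*

*(ii) Let $p=p_d$ be arbitrary. Suppose that the units decorrelate: for every $\varphi\in C_c(0,s_*)$, the matrix $Q=W^\top\varphi(\Sigma)W$ satisfies $\frac1p\|Q-\frac{\operatorname{tr}Q}{p}I\|_F^2\to0$ in probability. Then every limit of $\frac1p\operatorname{tr}\mathcal T_d$ is almost surely $\tau(s)\rho(ds)$ with $\tau\in\mathcal C_1$.*

For fixed $p$ and $\lambda$, the norm hypothesis holds when $\ell$ and $\Sigma$ are uniformly bounded. Indeed, the law of $W$ then has density at most $e^{Cd}$ with respect to its Gaussian prior.

Say that a function has *$j$ separated peaks* if there are points $y_0<\dots<y_{2j-2}$ such that every even-indexed value exceeds every odd-indexed value. A function without two separated peaks is unimodal, with either branch possibly empty.

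**Theorem 4.5 (Number of peaks).** *In (2), $K$ is convex in the semidefinite order. No function in $\mathcal C_p$ has $p+1$ separated peaks.*

**Corollary 4.6.** *In Theorem 4.3, take $2p+1$ disjoint intervals $I_0<\dots<I_{2p}$. With probability tending to one, every $(\delta,R)$-minimizer satisfies*

$$
\min_{l\ \mathrm{even}}\hat\tau_W(\varphi_l)\le\max_{l\ \mathrm{odd}}\hat\tau_W(\varphi_l)+\varepsilon R^2 .
$$

This follows by applying Theorem 4.3 with a tolerance below $\varepsilon/2$ and small enough to keep the points $x_l$ in order.

**Interpretation and proof sketch —** Take $p=1$, and let $G(a)$ be the rescaled variance of $v_i$ at $a_i=a$. Lemma 3.2 with $\psi=v_iv_j$ leads to

$$
G(a)G(b)+\frac{G(a)-G(b)}{\beta(a-b)}=P(a,b),
$$

where $P$ is the second moment of the overlaps between two replicas in the spectral bands $a$ and $b$. The architecture enters only through $P$. We cannot compute it, but it is a positive semidefinite kernel. Dividing by $G(a)G(b)$ shows that $\beta a-1/G(a)$ is a Loewner function, which gives (2).

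To reach minimizers, we lower the temperature and add a weak penalty that selects a given histogram. The penalty acts only as a small distortion of the eigenvalues.

## 5 Consequences of the Main Results

**One unit per receptive field —** For $p=1$, the reciprocal $1/\tau$ of a non-zero admissible profile is convex. This is the observed shape, including the possible absence of a branch. It applies to any network built on a single convolutional filter. It also applies to each unit of a locally connected layer with disjoint, independent Gaussian receptive fields, since the other units can be absorbed in $\theta$.

**The bound is attained —** With several units, the single peak can fail.

**Proposition 5.1.** *For every $p$, there is a model satisfying the hypotheses of Theorem 4.3, with Gaussian inputs and random labels, whose limiting profile has $p$ separated peaks.*

The model is multi-label logistic regression with imbalanced label frequencies. Each frequency produces its own peak.

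**Additional peaks require specialization —** In Theorem 4.4(i), $T(s)^{-1}$ is convex. The harmonic mean of the non-zero eigenvalues of $T(s)$ is therefore unimodal at every fixed width. If all linear combinations of units have proportional profiles, that is, if $T(s)=t(s)T_0$, then the transfer function is unimodal too. Part (ii) gives this conclusion for growing layers of decorrelated units.

**Very wide layers —** For $p\ge d$, isotropy of $F$ alone implies nothing beyond Proposition 3.1(a). Take distinct $s_i$ and any numbers $g_i\ge0$ in the same order. Let $F$ vanish when $VV^\top$ has eigenvalues $(g_i)$, and equal a large constant otherwise. By von Neumann's trace inequality, the minimizers have $s_i\|w_i\|^2=g_i$.

## 6 Conclusions and Limitations

The symmetry that fixes the eigenvectors of the learned covariance also restricts its eigenvalues. For converged training at fixed width, it gives the form (2) and the sharp bound of $p$ separated peaks.

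The shape theorems do not cover widths comparable to the input dimension, which occur in the experiments of Maennel et al. Only Proposition 3.1 applies there. They also describe individual networks, so they transfer to the average over runs only when the profile concentrates.

Finally, we do not treat finite-time gradient descent, where the conclusion can fail. Three steps of size $\eta$ from zero on a linear unit with square loss give $\tau(s)\propto(1-(1-\eta s)^3)^2/s$ as $n\to\infty$. This curve has a valley inside the stable range $\eta s<2$.

# Supplementary material

## A Structure of the Appendix

- Section B states the classical results that we use.
- Section C proves the finite-size results.
- Section D derives and solves the limiting equation, and proves Theorem 4.4.
- Section E proves Theorem 4.3.
- Section F proves Theorem 4.5 and Proposition 5.1.

## B Preliminaries

**Lemma B.1 (Loewner, 1934; see Donoghue, 1974).** *Let $s_1$ lie in a bounded interval $(l,r)$. A scalar function $M$ on $(l,r)$ is a Loewner function if and only if*

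$$
M(s_1+x)=M(s_1)+\int\frac{x}{1-tx}\,\Pi(dt) \tag{3}
$$

*for a finite positive measure $\Pi$ on $[-(s_1-l)^{-1},(r-s_1)^{-1}]$. This measure is unique.*

In particular, Loewner functions are analytic. A uniformly bounded sequence of them has a subsequence converging locally uniformly to another one. By polarization and uniqueness, a matrix Loewner function satisfies (3) with a positive semidefinite matrix measure.

**Lemma B.2 (Pontryagin; see Gohberg et al., 2005, Chapter 5).** *Let $J$ be an invertible Hermitian matrix with exactly $r$ positive eigenvalues, and let $JA$ be Hermitian. Then $A$ has a complex invariant subspace of codimension $r$ on which $u^*Ju\le0$.*

Measures on an open interval $\mathbb J$, or on $\mathbb J^2$, carry the vague topology. Closed balls in total variation are compact and metrizable for it. A finite matrix measure $\mathcal P$ on $\mathbb J^2$ is a *positive kernel* if $\iint u(a)^\top\mathcal P(da,db)u(b)\ge0$ for all continuous, compactly supported $u$. By approximation, the inequality extends to bounded Borel $u$.

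## C Finite-Size Results

### C.1 Proof of Lemma 3.2

Let $O_t$ be the rotation generated by $D_{ij}$. By isotropy,

$$
\mathbb E\,\frac{\int\psi(O_tV)e^{-U(O_tV)}\,\mathsf m(dV)}{\int e^{-U(O_tV)}\,\mathsf m(dV)}
$$

does not depend on $t$. Differentiate at $t=0$. The bounded support justifies differentiating under the expectation. ∎

### C.2 Proof of Proposition 3.1

(a) Let $O$ exchange coordinates $i$ and $j$. Apply the minimizer to the data $(Oz_\mu,y_\mu)_\mu$ and multiply the resulting $V$ by $O$. This gives a matrix $\tilde V$, distributed as $OV$, that minimizes the original objective with $a_i$ and $a_j$ exchanged. Adding the two optimality inequalities cancels $F$:

$$
(a_i-a_j)(\|v_i\|^2-\|v_j\|^2)\le(a_i-a_j)(\|\tilde v_i\|^2-\|\tilde v_j\|^2).
$$

The two sides have opposite expectations, so the left one has non-positive expectation. Since $a_i<a_j$, the claim follows.

(b) Let $Z\in\mathbb R^{n\times d}$ have rows $z_\mu$, and let $\Gamma\in\mathbb R^{n\times p}$ collect the gradients $\nabla_u\ell_\theta$. Stationarity reads $\lambda\Sigma^{-1/2}W=-Z^\top\Gamma/n$. Hence

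$$
\sum_i\frac{\|w_i\|^2}{s_i}\le\frac{\|Z\|_{\rm op}^2\,g_+}{n\lambda^2},
$$

and $\mathbb E\|Z\|_{\rm op}^2\le C_0(n+d)$ gives the upper bound.

For the lower bound, let $\xi$ be column $i$ of $Z$ and $\omega=\|\xi\|^2/n$. The objective is $\kappa$-smooth in $w_i$, with $\kappa=\lambda+Ls_i\omega$. Let $\mathcal L^{(i)}$ be the minimum subject to $w_i=0$. Its gradient matrix $\Gamma^{(i)}$ is independent of $\xi$. One gradient step in $w_i$ from this constrained minimizer gives the first inequality below. Setting $w_i$ to zero in the unconstrained minimizer gives the second:

$$
\frac{s_i\|\xi^\top\Gamma^{(i)}\|^2}{2\kappa n^2}\le\mathcal L^{(i)}-\min\mathcal L\le\frac\kappa2\|w_i\|^2 .
$$

Average over the direction of $\xi$, and use $\kappa\le\max(1,\omega)(\lambda+Ls_i)$, to get

$$
\mathbb E\|w_i\|^2\ge\frac{g_-s_i}{n(\lambda+Ls_i)^2}\;\mathbb E\min(\omega,1/\omega).
$$

The last expectation is bounded below uniformly in $n$. ∎

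## D The Limiting Equation

### D.1 Solving the equation

**Lemma D.1.** *Let $\nu$ be a finite measure on an open interval $\mathbb J$, with a density $\nu'$ locally bounded away from zero. Let $\mathcal G$ be a finite positive semidefinite matrix measure and $\mathcal P$ a positive kernel. Suppose that, for some $\beta>0$,*

$$
\nu(da)\mathcal G(db)-\mathcal G(da)\nu(db)=\beta(a-b)\big[\mathcal G(da)\mathcal G(db)-\mathcal P(da,db)\big]. \tag{4}
$$

*(i) $\mathcal G$ has a density $G$ with respect to $\nu$.*

*(ii) If $|\mathcal P|$ gives no mass to the diagonal, then $G$ has a version with constant range, on which $\Psi(a)=\beta aI-G(a)^{-1}$ is a Loewner function.*

*Proof.* (i) Let $\nu(N)=0$. On $N\times\mathbb J$, the left side of (4) equals $-\mathcal G(da)\nu(db)$. The bracket on the right is a finite measure, so

$$
\int_N\operatorname{tr}\mathcal G(da)\int_{\mathbb J}\frac{\nu(db)}{|a-b|}<\infty .
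$$

The inner integral is infinite for every $a\in\mathbb J$. Hence $\mathcal G(N)=0$.

(ii) By (4), $\mathcal P$ has the integrable density

$$
P(a,b)=G(a)G(b)+\frac{G(a)-G(b)}{\beta(a-b)}
$$

with respect to $\nu\otimes\nu$. So far $G$ is only measurable, so we pass to a bounded transform. Fix a bounded open interval $\mathbb J'$ with closure in $\mathbb J$, and a number $\Lambda>\beta\sup\mathbb J'$. On $\mathbb J'$, put

$$
Y(a)=\big(I+(\Lambda-\beta a)G(a)\big)^{-1},\qquad\Phi(a)=Y(a)G(a).
$$

Both are bounded and positive semidefinite. Multiplying out gives

$$
\frac{\Phi(a)-\Phi(b)}{a-b}=\beta\,Y(a)P(a,b)Y(b). \tag{5}
$$

The kernel (5) is Lebesgue integrable on $\mathbb J'\times\mathbb J'$. Testing $\mathcal P$ against $Yu/\nu'$ shows that it is non-negative as a quadratic form on bounded $u$.

Fix a vector $e$, and convolve $e^\top\Phi e$ with a smooth non-negative mollifier. On a slightly smaller interval, the divided-difference kernel of the result is continuous, and is an average of translates of a non-negative form. The mollified function is thus a Loewner function. These functions are uniformly bounded and converge almost everywhere to $e^\top\Phi e$. By Lemma B.1, $e^\top\Phi e$ agrees almost everywhere with a Loewner function. By polarization, $\Phi$ has an analytic version, and positivity of (5) makes this version a matrix Loewner function.

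Suppose that $e^\top\Phi(a_0)e=0$. The function $e^\top\Phi e$ is non-negative and non-decreasing, so it vanishes to the left of $a_0$, and by analyticity everywhere. Hence $\Phi$ has constant range, which is the range of $G$ almost everywhere. Restrict all matrices to it and define $\Psi=\Lambda I-\Phi^{-1}$. Its kernel is (5) multiplied by $\Phi(a)^{-1}$ on the left and $\Phi(b)^{-1}$ on the right, so $\Psi$ is a Loewner function. Since $\Psi=\beta aI-G^{-1}$ almost everywhere, the constructions for different $\mathbb J'$ agree.

It remains to check that $H=\beta aI-\Psi\succeq0$ is invertible everywhere. If $H(a_0)e=0$ for a unit vector $e$, then $e^\top H(a)e=O((a-a_0)^2)$. This contradicts the local integrability of $e^\top Ge\ge1/(e^\top He)$. ∎

### D.2 Deriving the equation

We include the penalty that Section E needs. Fix $p,\beta,R$ and $\mathbb J=(1/s_*,\infty)$. Given $\phi_1,\dots,\phi_k\in C_c^1(\mathbb J)$, $c\in\mathbb R^k$ and $\gamma\ge0$, define

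$$
q_l(V)=\sum_i\phi_l(a_i)\|v_i\|^2,\qquad U(V)=\frac{\beta d}2\Big(\sum_ia_i\|v_i\|^2+\gamma\|q(V)-c\|^2\Big), \tag{6}
$$

and

$$
\zeta_q(a)=a+2\gamma\sum_l(q_l-c_l)\phi_l(a).
$$

**Proposition D.2.** *Let $\mathsf m$ be isotropic and supported in $\{\|V\|_F\le R\}$. Let $\nu_d=\frac1d\sum_i\delta_{a_i}$ converge vaguely on $\mathbb J$ to a measure $\nu$ as in Lemma D.1. If $\gamma>0$, assume also that*

- *$|\zeta_q'-1|\le1/2$ whenever $|q_l|\le R^2\|\phi_l\|_\infty$ for all $l$;*
- *$\mathbb E\langle\|q(V)-q(V')\|\rangle\to0$.*

*Then every limit in law $\mathcal G$ of $\mathcal G_d=\sum_i\delta_{a_i}v_iv_i^\top$ is almost surely of the form $G(\zeta_q(a))\,\nu(da)$. Here $q_l=\operatorname{tr}\int\phi_l\,d\mathcal G$, and $G$ satisfies the conclusion of Lemma D.1(ii).*

*Proof.* Write $q=q(V)$ and $q'=q(V')$. Differentiating (6) gives

$$
D_{ij}U(V)=\beta d\,\big(\zeta_q(a_i)-\zeta_q(a_j)\big)\,v_i^\top v_j .
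$$

Define

$$
\mathcal P_d=\sum_{i,j}\delta_{(a_i,a_j)}\,(v_i'^\top v_j')\,v_iv_j^\top .
$$

This is a positive kernel, since its quadratic form at $u$ is $\|\sum_i(u(a_i)^\top v_i)v_i'\|^2$. Let $g_d=\operatorname{tr}\mathcal G_d$, and let $g_d'$ be the same measure for $V'$. Entrywise,

$$
|\mathcal P_d|\le\tfrac12\,(g_d\otimes g_d+g_d'\otimes g_d'). \tag{7}
$$

Let $\chi$ be a smooth function of finitely many integrals $\int\phi\,d\mathcal G_d$ with $\phi\in C_c(\mathbb J)$. Then $|D_{ij}\chi|\le C\|v_i\|\|v_j\|$. Apply Lemma 3.2 to $\psi=\chi\,v_iv_j^\top$, noting that $D_{ij}(v_iv_j^\top)=v_jv_j^\top-v_iv_i^\top$. Multiply by $\kappa(a_i,a_j)/d$, where $\kappa\in C_c(\mathbb J^2)$, and sum over $i\ne j$. The terms containing $D_{ij}\chi$ total at most $CR^4/d$. We obtain

$$
\begin{aligned}
&\mathbb E\Big\langle\chi\iint\kappa\,\big[\nu_d(da)\mathcal G_d(db)-\mathcal G_d(da)\nu_d(db)\big]\Big\rangle+O(1/d)\\
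&\quad=\beta\,\mathbb E\Big\langle\chi\iint\kappa\,\big[(\zeta_q(a)-\zeta_q(b))\,\mathcal G_d(da)\mathcal G_d(db)-(\zeta_{q'}(a)-\zeta_{q'}(b))\,\mathcal P_d(da,db)\big]\Big\rangle .
\end{aligned} \tag{8}
$$

The terms $i=j$ contribute zero to both sides. By hypothesis, replacing $q'$ by $q$ costs $o(1)$.

Pass to a further subsequence along which $(\mathcal G_d,g_d',\mathcal P_d)$ converges in law to $(\mathcal G,g',\mathcal P_\infty)$. The expressions in (8) are bounded and continuous in these measures, so the identity passes to the limit. So do positivity and (7).

The functions $\chi$ determine conditional expectations given $\mathcal G$. Using a countable dense family of $\kappa$, we find that almost surely (4) holds with $a-b$ replaced by $\zeta_q(a)-\zeta_q(b)$, for the positive kernel $\mathcal P=\mathbb E[\mathcal P_\infty\mid\mathcal G]$.

The map $\zeta_q$ is a $C^1$ diffeomorphism of $\mathbb J$. After pushing all measures forward by it, (4) holds as stated. By Lemma D.1(i), $\operatorname{tr}\mathcal G$ almost surely has no atoms. The same is true of $g'$, which has the same law. By (7), $|\mathcal P_\infty|$ gives no mass to the diagonal, and neither does $|\mathcal P|$. Lemma D.1(ii) now applies. ∎

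### D.3 Proof of Theorem 4.4

After integrating out $\theta$, the law of $V$ is proportional to $e^{-U}\mathsf m$, with $\gamma=0$ in (6). The law of $\mathsf m$ is rotation invariant by Assumption 2.1. Restrict $\mathsf m$ to $\{\|V\|_{\rm op}\le R\}$, using $\delta_0$ if the restriction vanishes. The result is isotropic, and the law of $V$ changes by $o(1)$ in total variation.

(i) Proposition D.2 gives $T(s)=G(1/s)/s$. On the common range,

$$
T(s)^{-1}=\beta I+sM(s),\qquad M(s)=-\Psi(1/s). \tag{9}
$$

The divided difference of $M$ at $(s,t)$ is that of $\Psi$ at $(1/s,1/t)$, divided by $st$. Hence $M$ is a Loewner function.

(ii) Repeat the proof of Proposition D.2 with $\psi=\chi\,v_i^\top v_j/p$ and the scalar measures

$$
g_d=\frac1p\sum_i\delta_{a_i}\|v_i\|^2,\qquad \mathcal Q_d=\frac1p\sum_{i,j}\delta_{(a_i,a_j)}(v_i^\top v_j)^2,\qquad\mathcal P_d=\frac1p\sum_{i,j}\delta_{(a_i,a_j)}(v_i^\top v_j)(v_i'^\top v_j').
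$$

Their total variations are at most $R^2$, $R^4$ and $R^4$. Let $\chi$ depend on $g_d$. Then $|D_{ij}\chi|\le C|v_i^\top v_j|/p$, so the error is again $O(1/d)$. We obtain (8) with $g_d$ in place of $\mathcal G_d$ on the left, and $\mathcal Q_d$ in place of the product on the right.

For $\phi,\tilde\phi\in C_c(\mathbb J)$, decorrelation and Cauchy–Schwarz give

$$
\mathcal Q_d(\phi\otimes\tilde\phi)=\tfrac1p\operatorname{tr}\big(\mathcal G_d(\phi)\mathcal G_d(\tilde\phi)\big)=g_d(\phi)g_d(\tilde\phi)+o_{\mathbb P}(1).
$$

Thus the limit of $\mathcal Q_d$ is the product of the limit of $g_d$ with itself. The kernel $\mathcal P_d$ is positive by the Schur product theorem. Moreover $|\mathcal P_d|\le\frac12(\mathcal Q_d+\mathcal Q_d')$, so (7) holds in the limit. The rest of the argument applies with $1\times1$ matrices. ∎

## E Approximate Minimizers

We prove Theorem 4.3. Replacing $W$ by $W/R$ and $F$ by $F(R\,\cdot)/(\lambda R^2)$, we may take $R=\lambda=1$. Approximate minimizers then satisfy $\|V\|_F\le1$. Assume $\varepsilon\le1$ and write $\mathcal L_*=\inf\mathcal L$. Constants $C$ depend only on $s_0$ and the windows.

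Let $\phi_l(a)=a\varphi_l(1/a)$, so that $q_l(V)=\hat\tau_W(\varphi_l)$. Let $\mathcal S\subset\mathbb R^k$ be the set of vectors $(\tau(x_l))_l$ allowed by the theorem.

Suppose that the theorem fails. The possible values of $q$ form a bounded set. Cover those at Euclidean distance at least $\varepsilon$ from $\mathcal S$ by finitely many balls of radius $\varepsilon/10$ centered at such points. We find a point $q^\circ$ with $\operatorname{dist}(q^\circ,\mathcal S)\ge\varepsilon$, a number $\alpha>0$ and a subsequence with the following property: with probability at least $\alpha$, some $(\delta,1)$-minimizer has $\|q(V^\circ)-q^\circ\|\le\varepsilon/10$.

We choose constants in this order: $\gamma>0$ small, $\eta>0$ small, and $\beta$ large.

**Step 1: filling the spectrum.** Put $\hat a_i=a_i+\eta\xi_i$, where the $\xi_i$ are i.i.d. standard exponential and independent of the data. In probability, the empirical law of the $\hat a_i$ converges to the law $\hat\nu$ of $1/s+\eta\xi$, with $s\sim\rho$. On $\mathbb J$, its density is at least $\eta^{-1}e^{-a/\eta}\rho((s_*,1])$.

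For a fixed $V^\circ$, Markov's inequality shows that

$$
\sum_i\xi_i\|v_i^\circ\|^2\le2 \tag{10}
$$

with probability at least $1/2$. By Fubini's theorem, we can therefore fix deterministic $\xi_i$ for each large $d$ such that

- the empirical law of the $\hat a_i$ converges to $\hat\nu$, and $\frac1d\sum_i\xi_i\le2$;
- the event $\mathcal A_d$ that some $V^\circ$ as above also satisfies (10) has probability at least $\alpha/4$.

From now on, $\hat q$ and $U$ are defined by (6) with $\hat a_i$ in place of $a_i$.

**Step 2: a measure that selects $q^\circ$.** Let $F_\eta(V)=\inf\{F(\tilde V):\|\tilde V-V\|_F\le\eta\}$ and

$$
\mathsf m(dV)=\mathbf 1\{\|V\|_F\le2\}\,e^{-\beta dF_\eta(V)}\,dV .
$$

This measure is isotropic. On its support, $e^{-U}\mathsf m$ has density $e^{-\beta d\mathcal H}$, where

$$
\mathcal H(V)=F_\eta(V)+\frac12\sum_i\hat a_i\|v_i\|^2+\frac\gamma2\|\hat q(V)-c\|^2 .
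$$

Take any $c$ with $\|c-q^\circ\|\le\varepsilon/10$, and work on $\mathcal A_d$.

On the ball of radius $\eta$ around $V^\circ$, we have $F_\eta\le F(V^\circ)$. By (10), on this ball we also have $\|\hat q-q(V^\circ)\|\le C\eta$, so $\|\hat q-c\|\le\varepsilon/4$. The average of $\sum_i\hat a_i\|v_i\|^2$ over the ball is at most

$$
\sum_i\hat a_i\|v_i^\circ\|^2+\frac{\eta^2}d\sum_i\hat a_i\le\sum_ia_i\|v_i^\circ\|^2+C\eta .
$$

Hence the average of $\mathcal H$ over the ball is at most $\mathcal L_*+\delta+C\eta+\gamma\varepsilon^2/32$.

On the other hand, $\hat a_i\ge a_i$ and $a_i\le1/s_0$. Every $V$ with $\|V\|_F\le2$ therefore satisfies

$$
F_\eta(V)+\frac12\sum_i\hat a_i\|v_i\|^2\ge\mathcal L_*-C\eta .
$$

So $\mathcal H\ge\mathcal L_*-C\eta+\gamma\varepsilon^2/8$ wherever $\|\hat q-c\|>\varepsilon/2$. We bound the normalizing constant from below by Jensen's inequality on the small ball, and compare volumes. This gives

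$$
\big\langle\mathbf 1\{\|\hat q-c\|>\varepsilon/2\}\big\rangle\le(2/\eta)^{pd}\exp\!\Big(-\beta d\Big[\frac{3\gamma\varepsilon^2}{32}-C\eta-\delta\Big]\Big). \tag{11}
$$

For $\eta$ small and then $\beta$ large, the right side tends to zero.

**Step 3: choosing the center.** For every realization of the data,

$$
\partial_{c_l}\langle\hat q_l\rangle=\beta\gamma d\,\big(\langle\hat q_l^2\rangle-\langle\hat q_l\rangle^2\big).
$$

Since $\hat q$ is bounded, the integral of $\mathbb E\langle\|\hat q(V)-\hat q(V')\|^2\rangle$ over a fixed cube of allowed centers $c$ is $O(1/d)$. Along a subsequence, the integrand tends to zero for almost every $c$. Fix such a center.

**Step 4: conclusion.** We have $|\zeta_q(a)-a|+|\zeta_q'(a)-1|\le C\gamma$, so Proposition D.2 applies for $\gamma$ small. Take a limit in law of $\mathcal G_d$. By (11), it satisfies $\|\hat q-c\|\le\varepsilon/2$ with probability at least $\alpha/4$. Fix such a realization for which the conclusion of the proposition holds, and write $\zeta=\zeta_{\hat q}$.

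As in (9), the function $\tau(s)=\operatorname{tr}G(1/s)/s$ belongs to $\mathcal C_p$, and

$$
\hat q_l=\int\varphi_l(1/a)\,\frac a{\zeta(a)}\;\tau\big(1/\zeta(a)\big)\,\hat\nu(da).
$$

The weight multiplying $\tau$ is non-negative and has total mass $1+O(\gamma+\eta)$. By the mean value theorem, $\hat q_l=(1+O(\gamma+\eta))\,\tau(x_l)$ for some $x_l$ within $C\gamma$ of $I_l$. Since $\|\hat q\|\le C$, this gives $\operatorname{dist}(\hat q,\mathcal S)\le\varepsilon/10$ for small $\gamma$ and $\eta$. These constants do not depend on $\beta$. Therefore

$$
\operatorname{dist}(q^\circ,\mathcal S)\le\frac\varepsilon{10}+\frac\varepsilon2+\frac\varepsilon{10}<\varepsilon,
$$

a contradiction. ∎

## F Counting Peaks

### F.1 Proof of Theorem 4.5

Fix $s_1\in(0,s_*)$ and insert (3) into (2). We have

$$
(s_1+x)\frac x{1-tx}=s_1x+(1+s_1t)\frac{x^2}{1-tx}.
$$

The interval starts at zero, so $1+s_1t\ge0$ on the support of $\Pi$. Hence

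$$
K(s_1+x)=K_0+xK_1+\int\frac{x^2}{1-tx}\,\tilde\Pi(dt),\qquad K_0\succ0,\quad\tilde\Pi\succeq0 .
$$

The integrand has second derivative $2/(1-tx)^3>0$, which proves convexity.

Suppose that $\tau$ has $p+1$ separated peaks. Then $r\ge1$, and it has $r+1$ separated peaks, with points $y_0<\dots<y_{2r}$. Take $s_1=y_0$ and translate this point to the origin. The inequalities are strict, so we may approximate $\tilde\Pi$ by a finitely supported measure and assume

$$
K(x)=K_0+xK_1+x^2E^\top(I-xS)^{-1}E ,
$$

where $S$ is diagonal, and $I-xS\succ0$ and $K(x)\succ0$ on $[0,y_{2r}]$.

**A positive definite matrix.** The function $\tau$ is now rational. Choose a non-critical level $\vartheta>0$ strictly between its odd-indexed and even-indexed values. For $k\in[r]$, there is $x_k\in(y_{2k-1},y_{2k})$ with $\tau(x_k)=\vartheta$ and $\tau'(x_k)>0$. Put $x_0=0$. The divided-difference matrix of $x\tau(x)$ at $x_0,\dots,x_r$ is

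$$
\mathsf L=\vartheta\,\mathbf 1\mathbf 1^\top+\operatorname{diag}\big(\tau(0)-\vartheta,\;x_1\tau'(x_1),\dots,x_r\tau'(x_r)\big)\succ0 . \tag{12}
$$

**A non-positive direction.** Define

$$
J=\begin{pmatrix}K_0&0\\0&-I\end{pmatrix},\qquad B=\begin{pmatrix}K_1&E^\top\\E&S\end{pmatrix},\qquad A=J^{-1}B .
$$

By the Schur complement formula, $J+xB$ is invertible on $[0,y_{2r}]$, and $K(x)^{-1}$ is the upper-left block of its inverse. Moreover,

$$
\frac{x(J+xB)^{-1}-y(J+yB)^{-1}}{x-y}=(J+xB)^{-1}J(J+yB)^{-1}.
$$

For $b\in\mathbb C^{r+1}$, it follows that

$$
b^*\mathsf Lb=\sum_{j=1}^ru_j^*Ju_j,\qquad u_j=\sum_{k=0}^rb_k(I+x_kA)^{-1}J^{-1}e_j .
$$

By Lemma B.2, $A$ has an invariant subspace $\mathcal N$ of codimension $r$ on which $u^*Ju\le0$. Let $\pi$ be the characteristic polynomial of the map induced by $A$ on the quotient by $\mathcal N$. It has degree $r$, and by Cayley–Hamilton the range of $\pi(A)$ lies in $\mathcal N$. Partial fractions give $b\ne0$ with

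$$
\sum_{k=0}^r\frac{b_k}{1+x_kz}=\frac{\pi(z)}{\prod_{k=1}^r(1+x_kz)} .
$$

For this $b$, every $u_j$ lies in $\mathcal N$. Thus $b^*\mathsf Lb\le0$, contradicting (12). ∎

### F.2 Proof of Proposition 5.1

Give each input $p$ independent labels $y^j\sim\operatorname{Bernoulli}(\pi_j)$, with $\kappa_j:=\pi_j(1-\pi_j)=100^{-j}$. Use the logistic loss with unpenalized biases,

$$
\ell_\theta(u,y)=\sum_{j=1}^p\Big[\log(1+e^{u_j+\theta_j})-y^j(u_j+\theta_j)\Big].
$$

Take $\lambda=100^{-p}/2$, and let the eigenvalues be equally spaced in $[100^{-p},1]$.

The population minimizer is $W=0$, $\theta_j=\log(\pi_j/(1-\pi_j))$. At this point, the Hessian in column $j$ of $W$ is $\kappa_j\Sigma+\lambda I$, and the covariance of the score is $\kappa_j\Sigma$. All cross terms vanish. For fixed $d$ and $n\to\infty$, asymptotic normality of M-estimators (van der Vaart, 1998, Theorem 5.23) shows that the entries $\sqrt n\,W_{ij}$ converge to independent centered Gaussians of variances $\kappa_js_i/(\kappa_js_i+\lambda)^2$.

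Let $n$ grow sufficiently fast with $d$, and set $R^2=pd/(\lambda n)$. By the law of large numbers, $\|W\|_F\le R$ with probability tending to one. Also $R^{-2}\hat\tau_W(\varphi)\to\int\varphi\tau\,d\rho$ in probability, where

$$
p\,\tau(s)=\sum_{j=1}^p\frac{\kappa_js/\lambda}{(1+\kappa_js/\lambda)^2}.
$$

At each of the $p$ points $s=\lambda/\kappa_j$, the sum is at least $1/4$. At the geometric midpoint of two consecutive such points, it is at most $2\sum_{k\ge0}10^{-1-2k}=20/99<1/4$. Hence $\tau$ has $p$ separated peaks. ∎

## References

- M. Aizenman and P. Contucci. On the stability of the quenched state in mean-field spin-glass models. *J. Stat. Phys.*, 1998.
- K. Asgari, A. Montanari and B. Saeed. Local minima of the empirical risk in high dimension: general theorems and convex examples. arXiv:2502.01953, 2025.
- J. Ba, M. A. Erdogdu, T. Suzuki, Z. Wang, D. Wu and G. Yang. High-dimensional asymptotics of feature learning: how one gradient step improves the representation. *NeurIPS*, 2022.
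- B. Collins, A. Guionnet and E. Maurel-Segala. Asymptotics of unitary and orthogonal matrix integrals. *Adv. Math.*, 2009.
- M. Costeniuc, R. S. Ellis, H. Touchette and B. Turkington. The generalized canonical ensemble and its universal equivalence with the microcanonical ensemble. *J. Stat. Phys.*, 2005.
- E. Dobriban and S. Wager. High-dimensional asymptotics of prediction: ridge regression and classification. *Ann. Statist.*, 2018.
- W. F. Donoghue. *Monotone Matrix Functions and Analytic Continuation*. Springer, 1974.
- S. Franz, G. Parisi, M. Sevelev, P. Urbani and F. Zamponi. Universality of the SAT-UNSAT (jamming) threshold in non-convex continuous constraint satisfaction problems. *SciPost Phys.*, 2017.
- I. Gohberg, P. Lancaster and L. Rodman. *Indefinite Linear Algebra and Applications*. Birkhäuser, 2005.
- F. Guth, B. Ménard, G. Rochette and S. Mallat. A rainbow in deep network black boxes. *JMLR*, 2024.
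- K. Loewner. Über monotone Matrixfunktionen. *Math. Z.*, 1934.
- B. Loureiro, C. Gerbelot, H. Cui, S. Goldt, F. Krzakala, M. Mézard and L. Zdeborová. Learning curves of generic features maps for realistic datasets with a teacher-student model. *NeurIPS*, 2021.
- H. Maennel, I. Alabdulmohsin, I. Tolstikhin, R. J. N. Baldock, O. Bousquet, S. Gelly and D. Keysers. What do neural networks learn when trained with random labels? *NeurIPS*, 2020. arXiv:2006.10455.
- B. Moniri and H. Hassani. Feature learning in linear-width two-layer networks: two vs. one step of gradient descent. arXiv:2605.17767, 2026.
- A. Montanari and B. Saeed. Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969, 2026.
- D. Panchenko. *The Sherrington–Kirkpatrick Model*. Springer, 2013.
- A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
- M. Vilucchio, Y. Dandi, C. Gerbelot and F. Krzakala. Asymptotics of non-convex generalized linear models in high-dimensions: a proof of the replica formula. arXiv:2502.20003, 2025.
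- C. Zhang, S. Bengio, M. Hardt, B. Recht and O. Vinyals. Understanding deep learning requires rethinking generalization. *ICLR*, 2017.
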